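# A One-Identity Proof of Split-Cone Convergence in Teacher-Student Distillation

Claude

*Autonomous unpublished manuscript*

We revisit spherical gradient flow on the squared loss for a one layer student and teacher with an even Hermite activation. Ottlik's split-cone theorem says that two student neurons in the plane converge to the global optimum if they start closest to different teacher neurons. We prove it by differentiating one function, the product of the two students' margins. The proof covers every even degree above 2 and gives an exponential rate. It needs no boundary estimate, case analysis or list of critical points. We also show that the multi-neuron extension stated by Ottlik is false for large degrees, and we prove a corrected version.

**Contents.** 1 Introduction · 2 Critical point analysis · 3 Dynamics · 4 Broader connections · 5 Discussion and future directions · A Dynamics proofs

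## 1 Introduction

Two questions motivate this note. (1) Under the squared loss, student neurons repel each other, and one student can push another away from its teacher. Why does this never spoil a favorable initialization in the plane? (2) How much of the answer survives in higher dimensions?

Our approach is to look for one quantity that both forces increase: the attraction to the teachers and the repulsion between the students. Such a quantity removes any need to compare the sizes of the two forces.

We focus on the main convergence result of Ottlik (n.d.), which is Lemma 3.1 of that manuscript, restated there as Lemma C.1. Our entire proof is in section 3.1 and uses only formula (2) for the loss.

### 1.1 Related works

Ottlik (n.d.) introduces split-cone initializations and gives the only earlier proof that we know of. It has two parts. The first traps each student in its cone. It splits the gradient into three forces, bounds their magnitudes in the worst case, and differentiates the bound at the edge of the cone. The second identifies the limit from a list of all critical points. That list comes from a system of four equations whose solutions are read off a plot for degree 4. Our identity replaces both parts.

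The closest idea is due to Şimşek et al. (2024). For the correlation loss, where students do not interact, they show that a neuron's margin $w^\top v_1-w^\top v_j$ is monotone. Individual margins are not monotone under the squared loss. Our observation is that a product of margins still is.

Other analyses of the squared loss concern different regimes. Ren et al. (2025) treat wide networks from small initialization, and Zhou et al. (2026) treat standard initialization. Li et al. (2026) study two ReLU neurons and, like us, work with angles.

### 1.2 The model

We use the model of Ottlik (n.d.). Let $n\le k\le d$, let $\rho>2$ be even, and let $H_\rho$ be the normalized Hermite polynomial of degree $\rho$. The teachers $v_1,\dots,v_k\in\mathbb R^d$ are orthonormal, and we choose coordinates with $v_l=e_l$. The students $w_1,\dots,w_n$ are unit vectors. The squared loss is

$$\frac12\mathop{\mathbb E}_{\xi\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^nH_\rho(w_i^\top\xi)-\sum_{l=1}^kH_\rho(v_l^\top\xi)\Big)^2\Big].$$

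For unit vectors $u,v$, the expectation $\mathbb E[H_\rho(u^\top\xi)H_{\rho'}(v^\top\xi)]$ is $(u^\top v)^\rho$ if $\rho=\rho'$ and $0$ otherwise [O'Donnell (2021), Proposition 11.31]. Up to a constant, the loss is therefore the case $\lambda=1$ of

$$L=\lambda\sum_{i<j}(w_i^\top w_j)^\rho-\sum_{i=1}^n\sum_{l=1}^k(w_i^\top v_l)^\rho.\tag{1}$$

We allow any repulsion weight $\lambda>0$, because Ottlik's multi-neuron statement uses $\lambda=1/n$. The students follow the gradient flow of $L$ on $(\mathbb S^{d-1})^n$.

The *toy model* is the case $n=k=d=2$. There we write $w_1=(\cos x,\sin x)$ and $w_2=(\sin y,\cos y)$, so that

$$L=\lambda\sin^\rho(x+y)-(\cos^\rho x+\sin^\rho x)-(\cos^\rho y+\sin^\rho y).\tag{2}$$

The angles measure arc length, so the flow is $\dot x=-\partial_xL$, $\dot y=-\partial_yL$.

### 1.3 Contributions

In section 2, we give short derivations of the global minima and of the toy model's critical points for $\rho=4$. In section 3.1, we prove the split-cone theorem in full, with a rate and without using section 2. In sections 3.2 and 3.3, we correct the multi-neuron extension and show that a correction is necessary. In section 4, we extend the main proof to other even activations.

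The two results beyond the plane are proved in full in the appendix.

## 2 Critical point analysis

### 2.1 Derivative

Write $w_{il}=w_i^\top v_l$ and $c_{ij}=w_i^\top w_j$. For a fixed vector $u$, the spherical gradient of $(w^\top u)^\rho$ is $\rho(w^\top u)^{\rho-1}(u-(w^\top u)w)$. The flow is thus

$$\frac{\dot w_i}{\rho}=\sum_{l=1}^kw_{il}^{\rho-1}(e_l-w_{il}w_i)-\lambda\sum_{j\ne i}c_{ij}^{\rho-1}(w_j-c_{ij}w_i).\tag{3}$$

If every student equals a teacher up to sign, each summand vanishes. These are Ottlik's orthogonal copy critical points.

### 2.2 Toy model critical points

The five types of critical point that Ottlik finds graphically can be derived by hand.

**Proposition 2.1** (Critical points in degree 4)**.** *In the toy model with $\rho=4$ and $\lambda=1$, put $X=\cos2(x+y)$ and $Y=\cos2(x-y)$. A configuration is critical exactly when $(X,Y)$ appears in the following table.*

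| Name | $(X,Y)$ | Example $(x,y)$ |
|---|---|---|
| Copy | $(1,1)$ | $(0,0)$ |
| Tight-balance | $(0,-1)$ | $(\pi/8,5\pi/8)$ |
| Balance | $(1,-1)$ | $(\pi/4,-\pi/4)$ |
| Same copy | $(-1,-1)$ | $(0,\pi/2)$ |
| Same balance | $(-1,1)$ | $(\pi/4,\pi/4)$ |

*Proof.* Since $\cos^4\theta+\sin^4\theta=(3+\cos4\theta)/4$, formula (2) becomes $4L=(1-X)^2-2XY-6$. Differentiating in $x+y$ and $x-y$ gives the conditions

$$(X-1-Y)\sin2(x+y)=0,\qquad X\sin2(x-y)=0.$$

If $X=0$, they reduce to $Y=-1$. If $X\ne0$, the second says $Y=\pm1$. Then $X\neq1+Y$, so the first says $X=\pm1$. □

### 2.3 Minima

The next statement is the case $\rho>2$ of Ottlik's Theorem 2.3. We keep its term-by-term argument and replace its Lagrange multiplier step by an inequality.

**Proposition 2.2** (Global minimum)**.** *The global minima of $L$ are the configurations in which the students equal distinct teachers, up to sign.*

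*Proof.* The repulsive term is nonnegative and $\sum_lw_{il}^\rho\le\sum_lw_{il}^2\le1$, so $L\ge-n$. Equality holds exactly when the students are pairwise orthogonal and each is some $\pm v_l$. □

For $\rho=2$, the same inequalities show that the minima are the orthonormal families in the span of the teachers.

## 3 Dynamics

### 3.1 Toy model split-cone initialization convergence

Consider the product of margins

$$P=(w_{11}^2-w_{12}^2)(w_{22}^2-w_{21}^2)=\cos2x\,\cos2y.$$

It is positive exactly when the students are closest to different teachers, up to sign.

**Theorem 3.1** (Split-cone convergence)**.** *Let $n=k=d=2$ and let $\rho>2$ be even. Suppose the students start closest to different teachers, up to sign. Then each student stays closest to that teacher and converges to it, up to sign, at an exponential rate.*

*Proof.* Relabeling the teachers and changing their signs does not change $L$, so we may assume $|x|,|y|<\pi/4$ at time $0$. Factor

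$$\cos^{\rho-2}\theta-\sin^{\rho-2}\theta=Q(\theta)\cos2\theta,\qquad Q(\theta)=\sum_{i+j=\rho/2-2}\cos^{2i}\theta\,\sin^{2j}\theta.$$

One of $\cos^2\theta$ and $\sin^2\theta$ is at least $1/2$, so $\rho Q\ge\gamma:=\rho\,2^{2-\rho/2}$. Differentiating (2) gives

$$\dot x=-\frac\rho2\big[Q(x)\sin2x\cos2x+R\big],\qquad\dot y=-\frac\rho2\big[Q(y)\sin2y\cos2y+R\big],$$

with the same repulsion $R=\lambda\sin^{\rho-2}(x+y)\sin(2x+2y)$ in both equations. Substitute these into $\dot P=-2\dot x\sin2x\cos2y-2\dot y\cos2x\sin2y$. The addition formula for the sine yields

$$\boxed{\ \dot P=\rho P\big[Q(x)\sin^22x+Q(y)\sin^22y\big]+\lambda\rho\sin^{\rho-2}(x+y)\sin^2(2x+2y).\ }\tag{4}$$

The last term is nonnegative because $\rho$ is even. Also $1-P^2=\sin^22x+\cos^22x\sin^22y\le\sin^22x+\sin^22y$. Hence

$$\dot P\ge\gamma P(1-P^2)\qquad\text{whenever }P>0.$$

So $P$ never falls below $P(0)>0$, and neither angle can reach $\pm\pi/4$. The same inequality says that $E=P^{-2}-1$ satisfies $\dot E\le-2\gamma E$. Since $P^{-2}=(1+\tan^22x)(1+\tan^22y)$, we conclude that

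$$4(x^2+y^2)\le\tan^22x+\tan^22y\le E(t)\le E(0)\,e^{-2\gamma t}.\qquad\square$$

The proof also explains why tight-balance critical points are avoided. We have $\dot P>0$ whenever $0<P<1$, so every critical point other than a copy has $P\le0$. The trajectory stays in $\{P\ge P(0)\}$, at a positive distance from all of these.

### 3.2 Generalizing split-cone initializations

Lemma 3.2 of Ottlik (n.d.) asserts that, for $n\le k\le d$ and $\lambda=1/n$, the students converge to their closest teachers whenever initially

$$w_i^\top v_i>2^{-1/2}+\frac1{40(\rho-3.9)}\qquad\text{for all }i.\tag{5}$$

Section 3.3 shows that this fails for large $\rho$. It becomes true in every degree if the threshold is replaced by $4/5$.

**Theorem 3.2** (Multi-neuron convergence)**.** *Let $n\le k\le d$, let $\rho>2$ be even, and suppose $\lambda(n-1)\le(16/15)^{\rho-2}$. If $w_i^\top v_i>4/5$ for all $i$ at time $0$, then $w_i\to v_i$ exponentially fast for all $i$.*

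*Proof Sketch.* Follow the student with the smallest overlap $a=w_i^\top v_i$. Every other student has overlap at most $\sqrt{1-a^2}$ with $v_i$ in absolute value. This bounds the repulsion in (3) and gives $\dot a\ge\delta(1-a)$ for some $\delta>0$. See appendix A.1. □

The condition on $\lambda$ always holds for $\lambda=1/n$. It also holds for the unscaled loss once $\rho$ is at least a constant multiple of $\log n$. For $\rho=4$, the threshold in (5) is about $0.957$, so Theorem 3.2 strengthens Ottlik's statement in that degree.

### 3.3 Squared versus correlation loss

Under the correlation loss, each student converges to the teacher that is initially closest [Şimşek et al. (2024)]. Theorem 3.1 shows that the squared loss behaves in the same way from split-cone initializations in the plane. In three dimensions, the repulsion can change which teacher a student learns.

**Theorem 3.3** (A student can switch teachers)**.** *Let $n=2$ and $k=d=3$, and fix $\lambda>0$. There is an initialization, independent of $\rho$, with $w_1^\top v_1>2^{-1/2}$ and $w_2^\top v_2>2^{-1/2}$, from which $(w_1,w_2)\to(v_3,v_2)$ for all sufficiently large even $\rho$.*

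*Proof Sketch.* For large $\rho$, the attraction is negligible while $w_1^\top w_2$ exceeds every student-teacher overlap. We exhibit a short arc of the purely repulsive flow that has this property and carries $w_1$ from the cone of $v_1$ into the cone of $v_3$. An invariant region then keeps it there. See appendix A.2. □

This initialization satisfies (5) for large $\rho$, so it is a counterexample to Ottlik's Lemma 3.2.

For such $\rho$ and $\lambda=1/2$, condition (5) does not even guarantee convergence to *some* global minimum. The basins of the global minima are disjoint, and they are open by Theorem 3.2 and continuous dependence on initial conditions. The set defined by (5) is connected and meets two basins, so the basins cannot cover it.

## 4 Broader connections

### 4.1 Activation function choices

The main proof applies to any even polynomial activation $\sigma=\sum_\rho a_\rho H_\rho$ of degree at least 4, used by both networks. Up to a constant, the loss is then the sum of the losses (2) with weights $a_\rho^2$. So $\dot P$ is the same weighted sum of the right-hand sides of (4). Degree 0 contributes nothing, and degree 2 satisfies (4) with $Q=0$. Theorem 3.1 therefore holds with

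$$\gamma=\sum_{\rho\ge4}a_\rho^2\,\rho\,2^{2-\rho/2}.$$

## 5 Discussion and future directions

In the plane, the repulsion never decreases the product of margins, whatever its strength. Theorem 3.3 shows that split-cone convergence is special to low dimension.

We leave three questions open. We have not determined whether (5) suffices in moderate degrees such as $\rho=6$, since our counterexample is asymptotic. We have not optimized the constant $4/5$; the best threshold valid in all degrees is strictly larger than $2^{-1/2}$. Finally, for $\rho>4$ we have not classified the toy model's critical points with $P\le0$, which the main theorem does not need.

## References

Binghua Li, Mengzhe Li, Denny Wu, and Tianhao Wang. Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics, 2026. arXiv:2610.42118.

Ryan O'Donnell. *Analysis of Boolean Functions*, 2021. arXiv edition.

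Berkan Ottlik. Gradient flow dynamics of teacher-student distillation with the squared loss. Manuscript, Flatiron Institute and Columbia University, n.d.

Yunwei Ren, Eshaan Nichani, Denny Wu, and Jason D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks, 2025. arXiv:2504.19983.

Berfin Şimşek, Amire Bendjeddou, and Daniel Hsu. Learning Gaussian multi-index models with gradient flow: Time complexity and directional convergence, 2024. arXiv:2411.08798.

Mo Zhou, Weihang Xu, Simon S. Du, and Maryam Fazel. Learning orthogonal multi-index models beyond small initialization: Incremental learning, competitive dynamics and symmetry, 2026. arXiv:2609.10879.

## A Dynamics proofs

### A.1 Multi-neuron convergence proof

Like Ottlik's argument, this proof compares attraction and repulsion in the coordinate $w_{ii}$. The bound on the repulsion is different, and it allows any value of $w_i^\top w_j$.

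*Proof of Theorem 3.2.* Let $a=\min_iw_{ii}$ and $b=\sqrt{1-a^2}$. Consider a time at which $a>4/5$, and let $i$ attain the minimum. The students are unit vectors, so $\sum_{l\ne i}w_{il}^\rho\le b^\rho$ and $|w_{ji}|\le b$ for $j\ne i$. For $c=c_{ij}$,

$$c^{\rho-1}(w_{ji}-ca)\le|c|^{\rho-2}\cdot|c|\,(b-a|c|)\le\Big(\frac ba\Big)^{\rho-2}\frac{b^2}{4a}.$$

Indeed, the middle expression is positive only if $|c|<b/a$, and $t(b-at)\le b^2/(4a)$ for all $t$. The $i$th coordinate of (3) now gives

$$\frac{\dot w_{ii}}\rho\ge a^{\rho-1}b^2\Big[1-\Big(\frac ba\Big)^{\rho-2}-\frac{\lambda(n-1)}{4a^2}\Big(\frac b{a^2}\Big)^{\rho-2}\Big].$$

Since $b/a\le3/4$ and $b/a^2\le15/16$, the bracket is at least $1-\frac9{16}-\frac{25}{64}=\frac3{64}$. As $b^2\ge1-a$, we get

$$\dot w_{ii}\ge\delta(1-a),\qquad\delta=\frac{3\rho}{64}\Big(\frac45\Big)^{\rho-1}.$$

The function $a$ is Lipschitz. At any positive time where it is differentiable, $\dot a=\dot w_{ii}$ for each minimizing $i$, because $w_{ii}-a$ has a minimum at that time. Thus $\dot a\ge\delta(1-a)$ almost everywhere while $a>4/5$. It follows that $a$ stays above $4/5$, and that for every $j$,

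$$\|w_j(t)-v_j\|^2\le2(1-a(t))\le2(1-a(0))\,e^{-\delta t}.\qquad\square$$

### A.2 Teacher switching proof

*Proof of Theorem 3.3.* Write $u=w_1$, $z=w_2$, $c=u^\top z$ and $r=2^{-1/2}$. Subscripts on $u$ and $z$ denote coordinates. Let $M$ be the largest absolute value of these six coordinates.

**Step 1: an arc of the repulsive flow.** Consider the following flow on $\mathbb S^2\times\mathbb S^2$, which does not depend on $\rho$:

$$u'=cu-z,\qquad z'=cz-u.\tag{6}$$

For small $h>0$, take the solution that passes at time $\tau=0$ through the normalizations of

$$\big(r,\ 9h^2,\ r\big)\qquad\text{and}\qquad\big(\tfrac12+h-2h^2,\ \ r+2rh^2,\ \ \tfrac12-h-2h^2\big).$$

These vectors have squared norms $1+81h^4$ and $1+10h^4$, so normalizing changes them by $O(h^4)$. At $\tau=0$ we have $c=r+5rh^2+O(h^4)$. At the same time, up to errors $O(h^2)$,

$$u_1'=-h,\qquad u_3'=h,\qquad z_2'=\tfrac12,\qquad c'=2(c^2-1)=-1.$$

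Second derivatives along (6) are bounded by an absolute constant. So for $|\tau|\le h^2$, up to errors $O(h^4)$,

$$u_1=r-h\tau,\qquad u_3=r+h\tau,\qquad z_2=r+2rh^2+\frac\tau2,\qquad c=r+5rh^2-\tau.$$

The other coordinates are $u_2=O(h^2)$, $z_1=\frac12+h+O(h^2)$ and $z_3=\frac12-h+O(h^2)$. Since $2r>1/2$ and $3r>3/2$, we can fix $h$ so small that:

- (i) at $\tau=-h^2$, we have $u_1>r$ and $z_2>r$;
- (ii) for all $|\tau|\le h^2$, we have $c>M$;
- (iii) at $\tau=h^2$, we have $u_3,z_2>r$ and $|u_2|,|z_3|<1/2$.

Our initialization is the point at $\tau=-h^2$. It has the required overlaps by (i). By (iii), there is $\alpha\in(r,4/5)$ such that the point at $\tau=h^2$ lies in the interior of

$$K=\big\{u_3\ge\alpha,\ \ z_2\ge\alpha,\ \ |u_2|\le\tfrac12,\ \ |z_3|\le\tfrac12\big\}.$$

**Step 2: the gradient flow reaches $K$.** By (ii) and compactness, there are $q<1$ and a neighborhood $U$ of the arc on which $0<M\le qc$. On $U$, divide the right-hand side of (3) by the positive function $\lambda c^{\rho-1}$. This only reparameterizes the trajectories. The resulting field differs from that of (6) by at most $6q^{\rho-1}/\lambda$ in norm.

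By Grönwall's inequality, its solution stays within $O(q^\rho)$ of the arc for $|\tau|\le h^2$, as long as it remains in $U$. The implied constant does not depend on $\rho$. For large $\rho$, the solution therefore remains in $U$ and ends in $K$.

**Step 3: the flow stays in $K$ and converges.** We make two estimates at points of $K$, both for large $\rho$.

First suppose $u_3\le4/5$. We have $u_1^\rho+u_2^\rho\le(1-u_3^2)^{\rho/2}\le r^\rho$. Also

$$c^{\rho-1}(z_3-cu_3)\le|c|^{\rho-1}\big(\tfrac12-r|c|\big)\le r^{\rho-1},$$

because the middle expression is positive only if $|c|<r$. Since $\alpha>r$, equation (3) gives

$$\frac{\dot u_3}\rho\ge\frac9{25}\alpha^{\rho-1}-r^\rho-\lambda r^{\rho-1}>0.\tag{7}$$

Next suppose instead that $u_2=s/2$ with $s=\pm1$. Then $0<z_2-cu_2<2$, and by Cauchy–Schwarz,

$$sc=\tfrac12z_2+s(u_1z_1+u_3z_3)\ge-\sqrt{1-z_2^2}>-r.$$

As $\rho-1$ is odd, equation (3) gives

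$$\frac{s\dot u_2}\rho=2^{1-\rho}-\frac12\sum_lu_l^\rho-\lambda(sc)^{\rho-1}(z_2-cu_2)\le2^{1-\rho}-\frac{\alpha^\rho}2+2\lambda r^{\rho-1}<0.\tag{8}$$

Swapping the two students together with coordinates 2 and 3 preserves both $K$ and the flow. So (7) also holds for $z_2$, and (8) for $z_3$. The flow thus points strictly inward at every active constraint of $K$, and it cannot leave $K$.

By (7) and its counterpart, $u_3$ and $z_2$ exceed $4/5$ after a finite time and stay above it. For large $\rho$ we have $\lambda\le(16/15)^{\rho-2}$. Theorem 3.2, applied with the teachers relabeled, then gives $u\to v_3$ and $z\to v_2$. □
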